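\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bC}{\mathbf C}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bE}{\mathbf E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The price of the rank constraint for variable selection in sparse reduced rank regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He and Huang (2016) proved that the rank-constrained adaptive group Lasso selects the relevant predictors when their coefficient vectors are bounded away from zero. This paper studies how far that bound can be lowered. The design is orthogonal, with $n$ observations, $p$ predictors, $s\le p/2$ relevant predictors and $q=o(s)$ responses. We consider least squares under a rank constraint with any concave row penalty, together with its reweighted versions based on a nonrandom pilot penalty. Suppose that the rank is known, fixed, and between $2$ and $q/2$. For independent standard normal errors, the threshold for consistent selection within this class, in terms of $n$ times the smallest nonzero squared row norm, has exact order
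$\log p+\min\{\sqrt{sq},\,q\log p\}$.
A selector that ignores the rank needs only $\log p+\sqrt{q\log p}$, so imposing the correct rank can square the threshold. When $\log p\ll\sqrt{sq}\ll q\log p$, the transition occurs at $\sqrt{sq}$ with constant one. For worst-case sub-Gaussian errors the threshold has exact order $s+\log p$.
\end{abstract}

\noindent\textbf{Keywords:} adaptive group Lasso; lower bound; multivariate regression; phase transition; spiked Wishart matrix; variable selection

\section{The Model}

Consider the multivariate linear model
\[
\bY=\bX\bC^0+\bE ,
\]
where $\bY$ and $\bE$ are $n\times q$, $\bX$ is $n\times p$, and the $p\times q$ matrix $\bC^0$ has rank at most $r$ and $s$ nonzero rows. Write $\bC_j^T$ for row $j$ of a matrix $\bC$, $\supp(\bC)$ for the set of its nonzero rows, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Sparse reduced rank regression estimates $\bC^0$ by solving
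\begin{equation}\label{eq:problem}
\min_{\rank(\bC)\le R}\ \|\bY-\bX\bC\|^2+\sum_{j=1}^p\rho_j(\|\bC_j\|),
\end{equation}
with a working rank $R$ and penalties $\rho_j$. \citet{ch12} used the group Lasso penalties $\rho_j(u)=n\lambda_ju$. \citet{hh16} computed a pilot solution $\widetilde\bC$ with a common value $\lambda_j=\lambda^{\rm Lasso}$, and then solved \eqref{eq:problem} again with
\begin{equation}\label{eq:weights}
\lambda_j=\lambda^{\rm Adap}\|\widetilde\bC_j\|^{-\beta},
\end{equation}
where $\lambda_j=\infty$ if $\widetilde\bC_j=0$. Their Theorem 2 shows that the global minimizer has the oracle rate and recovers $\supp(\bC^0)$. It relies on their Condition (6), by which the nonzero rows of $\bC^0$ have norms bounded below by a constant. We ask how small these norms can be if one is free to retune the estimator, change the penalty, or enlarge the working rank.

Most of the theory for \eqref{eq:problem} concerns prediction and estimation, where the rank constraint is known to help \citep{bsw12,she17}; see \citet{mms20} for a related procedure. Selection thresholds are known when there is no rank constraint. \citet{lptv11} treated the group Lasso, and \citet{bmnt23} found necessary and sufficient conditions for exact recovery in the Gaussian group sparse model. The classical examples in which the Lasso selects inconsistently rest on correlated predictors \citep{zy06,zou06}. We are not aware of an earlier result that identifies the loss in selection caused by the rank constraint itself.

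We show that this loss can be polynomial in the dimensions, even for an orthogonal design, independent normal errors and the correct rank. The mechanism is as follows. Suppose that one predictor acts alone in one direction of the response space. The last fitted factor can follow that direction, or it can fit the noise carried by the other $s-1$ relevant predictors. Unless the lone predictor is strong, the noise wins, and the last factor points in a nearly random direction. The estimator then sees only a fraction of order $1/q$ of the squared norm of the lone row.

\section{Main Results}

All dimensions may depend on $n$, and limits are taken as $n\to\infty$. We write $a\ll b$ for $a=o(b)$ and $a\lesssim b$ for $a=O(b)$. The following conditions are used.

\begin{condition}\label{c:design}
The design is nonrandom and $\bX^T\bX=nI_p$.
\end{condition}

\begin{condition}\label{c:dim}
$2\le r\le R\le q/2$, $\ q\ll s\le p/2$, and $R\ll\log p$.
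\end{condition}

\begin{condition}\label{c:gauss}
The entries of $\bE$ are independent $N(0,1)$ variables.
\end{condition}

Conditions \ref{c:design} and \ref{c:gauss} are a special case of the design and error conditions of \citet{hh16}. They exclude collinearity and heavy tails as causes of failure. Condition \ref{c:dim} says that the rank is low and that there are fewer responses than relevant predictors.

For $a>0$, let $\mathcal C(a)$ be the set of $p\times q$ matrices of rank at most $r$ with exactly $s$ nonzero rows, each of norm at least $a/\sqrt n$. An estimator is \emph{selection consistent on} $\mathcal C(a)$ if $\PP\{\supp(\widehat\bC)=\supp(\bC^0)\}\to1$ uniformly over $\bC^0\in\mathcal C(a)$.

A \emph{penalty} is a nondecreasing concave function $\rho$ on $[0,\infty)$ with $\rho(0)=0$. We also allow the penalty $\rho_\infty$, which is infinite on $(0,\infty)$. The Lasso, bridge, SCAD, minimax concave and $\ell_0$ penalties are included, and so is $\rho=0$. We study two kinds of estimators.
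\begin{itemize}
\item A \emph{one-stage estimator} is a global minimizer of \eqref{eq:problem} with $\rho_1=\dots=\rho_p=\rho$. The penalty $\rho$ may depend on the data in any way.
\item A \emph{two-stage estimator} starts from a one-stage pilot $\widetilde\bC$ with a nonrandom penalty. It is a global minimizer of \eqref{eq:problem} with $\rho_j(u)=n\,g(\|\widetilde\bC_j\|)\,u$, where $g:[0,\infty)\to[0,\infty]$ is nonincreasing and may depend on the data in any way.
\end{itemize}
The estimator of \citet{hh16} is a two-stage estimator for every nonrandom $\lambda^{\rm Lasso}$ and all choices of $\lambda^{\rm Adap}$ and $\beta>0$. By the \emph{rank-constrained group Lasso} we mean the one-stage estimator with $\rho(u)=n\lambda u$ and nonrandom $\lambda$.

All lower bounds use the same matrix $\bC^*$. With $e_1,\dots,e_q$ the standard basis of $\mathbb R^q$ and $M=p^3$, it is given by
\begin{equation}\label{eq:example}
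\sqrt n\,\bC^*_j=
\begin{cases}
Me_j,&1\le j<r,\\
Me_1,&r\le j<s,\\
ae_q,&j=s,\\
0,&j>s.
\end{cases}
\end{equation}
It has rank exactly $r$, and it belongs to $\mathcal C(a)$ when $a\le M$. Finally, put
\[
k=R-r+1,\qquad \Psi=\log p+\min\Big\{\sqrt{sq},\ \frac{q\log p}{k}\Big\}.
\]

\begin{theorem}[Lower Bound]\label{t:lower}
Assume Conditions \ref{c:design}--\ref{c:gauss}, $a^2\ll\Psi$ and $\bC^0=\bC^*$. Then every one-stage or two-stage estimator satisfies
\begin{equation}\label{eq:fail}
\PP\{\supp(\widehat\bC)=\supp(\bC^0)\}\to0 .
\end{equation}
\end{theorem}

\begin{theorem}[Matching Upper Bound]\label{t:upper}
Assume Conditions \ref{c:design}--\ref{c:gauss}.
\begin{enumerate}
\item If $a^2\gg\log p+\sqrt{sq}$, then the rank-constrained group Lasso with $q+\log p\ll n\lambda^2\ll a^2$ is selection consistent on $\mathcal C(a)$.
\item Suppose that $r$ is bounded and $a^2\gg q\log(p)/k$. Take $\log p\ll t^2\ll ka^2/q$. Then the two-stage estimator with pilot penalty $\rho=0$, and with $g=\infty$ on $[0,t/\sqrt n]$ and $g=0$ elsewhere, is selection consistent on $\mathcal C(a)$.
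\end{enumerate}
In particular, if $r$ is bounded and $a^2\gg\Psi$, then some estimator in the class is selection consistent on $\mathcal C(a)$.
\end{theorem}

\begin{remark}
Let $\bX_j$ be column $j$ of $\bX$. The rule that keeps predictor $j$ when $\|\bY^T\bX_j\|^2/n>q+a^2/2$ ignores the rank. By chi-square tail bounds it is selection consistent once $a^2\gg\log p+\sqrt{q\log p}$; see \citet{bmnt23}. Now let $R=r$ be fixed, $q\asymp p^{\alpha}$ and $s\asymp p^{\alpha'}$ with $0<\alpha<\alpha'<1$. This rule needs only $a^2\gg\sqrt{q\log p}$, whereas $\Psi\asymp q\log p$. The product $q\log p$ enters the tuning conditions of \citet{hh16} through a maximal inequality. Theorem \ref{t:lower} shows that in this regime the same product is needed in the signal. It also gives a reason to select predictors before reducing the rank, as in Method 3 of \citet{bsw12}, when selection is the goal.
\end{remark}

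\begin{remark}
The large rows in \eqref{eq:example} serve to make the effect of shrinkage negligible for all penalties at once. If $n=p^6$, these rows have norm one, and Condition (6) of \citet{hh16} holds for every relevant predictor but one.
\end{remark}

\begin{remark}
The estimator in the first part of Theorem \ref{t:upper} is the pilot of \citet{hh16}, with a penalty level that may be smaller than theirs. The weights in the second part are the limit of \eqref{eq:weights} with $\lambda^{\rm Lasso}=0$, $\lambda^{\rm Adap}=(t/\sqrt n)^\beta$ and $\beta\to\infty$. We do not show that a fixed $\beta$ attains this second branch of $\Psi$, nor that this branch is sharp for unbounded $r$.
\end{remark}

The first branch of $\Psi$ has a sharp constant.

\begin{theorem}[Sharp Constant]\label{t:sharp}
Assume Conditions \ref{c:design}--\ref{c:gauss}, with $r$ and $R$ fixed, $q\to\infty$, $\log p\ll\sqrt{sq}$, and $a^2/\sqrt{sq}\to\gamma\in(0,\infty)$.
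\begin{enumerate}
\item If $\gamma>1$, then the rank-constrained group Lasso with $q+\log p\ll n\lambda^2\ll\sqrt{sq}$ is selection consistent on $\mathcal C(a)$.
\item Let $\gamma<1$ and $\bC^0=\bC^*$. Then the rank-constrained group Lasso with $n\lambda^2\gg\sqrt{s/q}$ omits predictor $s$ with probability tending to one. If $\sqrt{sq}\ll q\log p$, then \eqref{eq:fail} holds for every one-stage or two-stage estimator.
\end{enumerate}
\end{theorem}

The error condition of \citet{hh16} is weaker than Condition \ref{c:gauss}, and it allows unequal variances across responses.

\begin{condition}\label{c:subg}
The rows $\bE_i^T$ of $\bE$ are independent and identically distributed, and for a constant $c_0$, $\EE\exp(\eta^T\bE_i)\le\exp(c_0\|\eta\|^2)$ for all $\eta\in\mathbb R^q$.
\end{condition}

\begin{theorem}[Sub-Gaussian Errors]\label{t:subg}
Assume Conditions \ref{c:design} and \ref{c:dim}.
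\begin{enumerate}
\item If Condition \ref{c:subg} holds and $a^2\gg s+\log p$, then the rank-constrained group Lasso with $q+\log p\ll n\lambda^2\ll a^2$ is selection consistent on $\mathcal C(a)$.
\item Let the rows of $\bE$ be independent $N(0,I_q-e_qe_q^T)$ vectors, so that Condition \ref{c:subg} holds. If $a^2\ll s+\log p$ and $\bC^0=\bC^*$, then \eqref{eq:fail} holds for every one-stage or two-stage estimator.
\end{enumerate}
\end{theorem}

\begin{remark}
Under Condition \ref{c:subg}, thresholding $\|\bY^T\bX_j\|$ succeeds once $a^2\gg q+\log p$. The rank constraint therefore replaces $q$ by $s$, already for $q=4$ and $R=r=2$. In the second part of Theorem \ref{t:subg}, the last response is a multiple of predictor $s$ and is observed without error, and the estimators still fail.
\end{remark}

\section{Preliminary Lemmas}

We take $\supp(\bC^0)=\{1,\dots,s\}$. Put $\Theta=\sqrt n\,\bC^0$ and $Z=\bX^T\bE/\sqrt n$, with rows $\theta_j^T$ and $z_j^T$, and let $y_j=\theta_j+z_j$. The first $s$ rows of $\Theta$ and $Z$ form $\Theta_{(1)}$ and $Z_{(1)}$. Under Condition \ref{c:gauss} the $z_j$ are independent $N(0,I_q)$ vectors. Set $b_j=\sqrt n\,\bC_j$ and rescale the arguments of the penalties accordingly. Up to an additive constant, the criterion in \eqref{eq:problem} becomes
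\begin{equation}\label{eq:reduced}
\sum_{j=1}^p\big\{\|y_j-b_j\|^2+\rho_j(\|b_j\|)\big\},
\end{equation}
and the group Lasso penalty becomes $\rho_j(u)=2\tau_ju$ with $\tau_j=\sqrt n\lambda_j/2$.

All projections are orthogonal. We write $P_U$ for the projection onto $U$, $P^\perp=I-P$, and $T\ominus U$ for the orthogonal complement of $U$ in $T$. The set of projections of rank $R$ on $\mathbb R^q$ is $\mathcal P$, and $\mu_i(\cdot)$ is the $i$-th largest eigenvalue. We write $G\sim W_q(m)$ if $G$ is the Gram matrix of an $m\times q$ standard normal matrix. For $m\ge q$, the singular values of that normal matrix lie within $\sqrt q+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{ds01}. In particular,
\begin{equation}\label{eq:wishart}
\|G-mI\|_\op=O_p(\sqrt{mq}).
\end{equation}

\begin{lemma}\label{l:profile}
Let $h_j(t)=\min_{u\ge0}\{(t-u)^2+\rho_j(u)\}$ for $t\ge0$. Let $(\hat b_j)$ minimize \eqref{eq:reduced} under the rank constraint, and let the range of $P\in\mathcal P$ contain all $\hat b_j$. Then $P$ minimizes
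\[
\mathcal L(P)=\sum_{j=1}^p\big\{\|P^\perp y_j\|^2+h_j(\|Py_j\|)\big\}
\]
over $\mathcal P$, and the following hold.
\begin{enumerate}
\item[(a)] $0\le h_j(t)\le t^2$, and $t^2-h_j(t)$ is nondecreasing.
\item[(b)] If $\rho_i=\rho_j$ and $\|Py_i\|>\|Py_j\|$, then $\|\hat b_i\|\ge\|\hat b_j\|$.
\item[(c)] If $\hat b_j\ne0$, then $h_j$ is $4\|y_j\|$-Lipschitz.
\item[(d)] If $\rho_j(u)=2\tau_ju$, then $\|\hat b_j\|=(\|Py_j\|-\tau_j)_+$, $t^2-h_j(t)=(t-\tau_j)_+^2$, and $h_j$ is $2\tau_j$-Lipschitz.
\end{enumerate}
\end{lemma}

We call any such $P$ a projection \emph{of} the estimator.

\begin{proof}[Proof of Lemma \ref{l:profile}]
Over vectors $b$ of norm $u$ in the range of $P$, the minimum of $\|y_j-b\|^2$ is $\|P^\perp y_j\|^2+(\|Py_j\|-u)^2$. Hence $P$ minimizes $\mathcal L$, and $u=\|\hat b_j\|$ attains the minimum in $h_j(\|Py_j\|)$. Part (a) follows from $t^2-h_j(t)=\max_u\{2tu-u^2-\rho_j(u)\}$, and (d) is a direct calculation. If $u$ and $u'$ are optimal at $t$ and $t'$, adding the two optimality inequalities gives $(t-t')(u-u')\ge0$. This proves (b).

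For (c), put $T=\|y_j\|$, and note that an optimal $u$ never exceeds $t$. Thus $u_0=\|\hat b_j\|\in(0,T]$, and comparison with $u=0$ gives $\rho_j(u_0)\le2Tu_0$. By concavity, $\rho_j(t)\le 2Tt$ for $t\ge T$. If $u$ is optimal at such a $t$, then
\[
(t-u)^2\le\rho_j(t)-\rho_j(u)\le(t-u)\rho_j(t)/t\le2T(t-u).
\]
So $0\le t-u\le2T$, which is also true for $t<T$. It follows that $h_j(t')\le h_j(t)+4T|t'-t|+|t'-t|^2$ for all $t,t'$. Subdividing the interval between $t$ and $t'$ removes the last term.
\end{proof}

The next lemma is the eigenvalue transition of \citet{bbp05}, in the additive form of \citet{bn11}; see \citet{feld23} for extreme aspect ratios. We include the standard argument because we need uniformity over unbounded perturbations. Let
\[
f(x)=(x-1)_+^2/x,\qquad f(0)=0 .
\]
This function is convex and nondecreasing on $[0,\infty)$.

\begin{lemma}\label{l:bbp}
Let $q\to\infty$, $q\ll m$, $G\sim W_q(m)$ and $N=(G-mI)/\sqrt{mq}$. Let $V_0$ be a nonrandom subspace of fixed dimension. For each fixed $i$,
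\[
\mu_i(N+\Gamma)=2+f(\mu_i(\Gamma))+o_p(1)
\]
uniformly over positive semidefinite $\Gamma$ with range in $V_0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:bbp}]
Partition $N$ into blocks $N_{00},N_{01},N_{10},N_{11}$ according to $V_0\oplus V_0^\perp$. The spectral distribution of $N_{11}$ converges to the semicircle law on $[-2,2]$ \citep{by88}. Together with the singular value bound above, this gives $\mu_i(N_{11})\to2$ in probability for each fixed $i$. Also $N_{00}=o_p(1)$. Given $N_{11}$, the columns of $N_{10}$ are independent centered normal vectors with covariance $q^{-1}(I+\sqrt{q/m}\,N_{11})$. Hence, for each $x>2$,
\[
N_{00}+N_{01}(xI-N_{11})^{-1}N_{10}=S(x)I+o_p(1),\qquad S(x)=\tfrac12\big(x-\sqrt{x^2-4}\big).
\]
By monotonicity in $x$, this holds uniformly over $x\ge2+\epsilon$ for any $\epsilon>0$.

For such $x$, take the Schur complement of the negative definite block $N_{11}-xI$. It shows that the number of eigenvalues of $N+\Gamma$ above $x$ equals the number of eigenvalues of $\Gamma|_{V_0}+o_p(1)$ above $x-S(x)$, with an error term that is free of $\Gamma$. The function $x-S(x)$ maps $[2,\infty)$ onto $[1,\infty)$, has derivative at least one, and has inverse $2+f$. Since also $\mu_i(N+\Gamma)\ge\mu_i(N_{11})$, the result follows.
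\end{proof}

The following lemma is the main tool. Below the transition, a spike cannot be estimated with nonvanishing correlation \citep[see][]{pwbm18}, and sample eigenvectors have squared overlap of order $1/q$ with it \citep{bkyy16}. We need the order $1/q$, from both sides, for \emph{every} function of the spiked matrix. This is what allows arbitrary penalties.

\begin{lemma}\label{l:posterior}
Let $q\ll m$, and let $L\subset\mathbb R^q$ be a subspace of dimension $d\ge q/2$. Let $w$ be uniform on the unit sphere of $L$ and independent of $G\sim W_q(m)$. Put $W=G+\kappa ww^T$ with $\kappa\ge0$ nonrandom.
\begin{enumerate}
\item[(a)] Suppose that $\kappa\ll\sqrt{mq}$, or that $q\to\infty$, $d/q\to1$ and $\limsup\kappa/\sqrt{mq}<1$. If $P$ is a projection that is a function of $W$, then $\|Pw\|^2\le O_p(1)\tr(PP_L)/q$.
\item[(b)] Suppose that $\kappa\lesssim\sqrt{mq}$ and $1\le k\le d-2$. If $K\subset L$ is a $k$-dimensional subspace that is a function of $W$, then $\|P_Kw\|^{-2}=O_p(q/k)$.
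\end{enumerate}
\end{lemma}

The lemma holds for all sequences that satisfy its assumptions. It can therefore be applied conditionally on variables that are independent of $(G,w)$.

\begin{proof}[Proof of Lemma \ref{l:posterior}]
By \eqref{eq:wishart}, it suffices to work on the event $\mathcal E=\{\|W-mI\|_\op\le c_1\sqrt{mq}\}$ for an arbitrary constant $c_1$. The density of $G$ is proportional to $\det(G)^\nu e^{-\tr(G)/2}$ with $\nu=(m-q-1)/2$. So on $\mathcal E$, the conditional density of $w$ given $W$ is proportional to
\begin{equation}\label{eq:post}
\{1-\kappa Q(w)\}^\nu,\qquad Q(w)=w^TW^{-1}w=\sum_{i=1}^dQ_iw_i^2 ,
\end{equation}
in an orthonormal basis of $L$ that diagonalizes $Q$. On $\mathcal E$ we have $\kappa Q=o(1)$ uniformly, and $\max_iQ_i-\min_iQ_i=O(\sqrt{mq}/m^2)$.

(a) By symmetry under sign changes, $\EE(ww^T\mid W)$ is diagonal in this basis. Apply the rotation field $w_j\partial_i-w_i\partial_j$ to $w_iw_j\{1-\kappa Q(w)\}^\nu$. The result has integral zero over the sphere, which gives
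\[
\EE(w_i^2-w_j^2\mid W)=\EE\Big\{\frac{2\nu\kappa(Q_j-Q_i)}{1-\kappa Q(w)}\,w_i^2w_j^2\ \Big|\ W\Big\}.
\]
Summing over $j$ and using $Q_i\ge1/\mu_1(W)$, we obtain
\[
d\,\EE(w_i^2\mid W)-1\le\EE(\xi w_i^2\mid W),\qquad
\xi=\frac{2\nu\kappa\{Q(w)-1/\mu_1(W)\}}{1-\kappa Q(w)} .
\]
Consequently, for any $c\in(0,1)$,
\begin{equation}\label{eq:cov}
(1-c)\,d\,\|\EE(ww^T\mid W)\|_\op\le1+\EE\{(\xi-cd)_+\mid W\}.
\end{equation}
Since $Q(w)-1/\mu_1(W)\le\{\mu_1(W)-w^TWw\}/\mu_q(W)^2$, on $\mathcal E$ we have
\begin{equation}\label{eq:xi}
\xi\le\{1+o(1)\}\frac{\kappa}{m}\{\mu_1(W)-w^TWw\}=O\big(\kappa\sqrt{q/m}\big).
\end{equation}
If $\kappa\ll\sqrt{mq}$, then $\xi=o(d)$, and the last term of \eqref{eq:cov} is eventually zero for $c=1/2$.

In the other case, pass to a subsequence with $\kappa/\sqrt{mq}\to\gamma<1$. Choose $\delta>0$ and $c$ with $\gamma(2+2\delta-\gamma)<c<1$. By Lemma \ref{l:bbp}, we may add the requirement $\mu_1(W)\le m+(2+\delta)\sqrt{mq}$ to $\mathcal E$. The variable $w^TWw-\kappa$ is $\chi^2_m$, so it exceeds $m-\delta\sqrt{mq}$ outside an event of probability at most $2/(\delta^2q)$. On $\mathcal E$, \eqref{eq:xi} gives $\xi\le cd$ outside that event, and $\xi=O(q)$ inside it. Thus $\EE\{(\xi-cd)_+1_{\mathcal E}\}=O(1)$.

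In both cases $\|\EE(ww^T\mid W)\|_\op=O_p(1/q)$. Hence $\EE(\|Pw\|^2\mid W)\le O_p(1/q)\tr(PP_L)$, and Markov's inequality, given $W$, proves (a).

(b) Write $w=x+(1-\|x\|^2)^{1/2}v$, where $x=P_Kw$ and $v$ is a unit vector in $L\ominus K$. By \eqref{eq:post}, the density of $x$ given $(W,v)$ is
\[
\pi(x)\propto(1-\|x\|^2)^{(d-k-2)/2}\{1-\kappa Q(w)\}^\nu .
\]
For $\|x\|\le1/2$, the first two derivatives in $x$ of $\kappa Q(w)=\kappa Q_1+\kappa\sum_i(Q_i-Q_1)w_i^2$ have norm $O(q/m)$. So the Hessian of $\log\pi$ has operator norm $O(q)$ there. Let $\mathcal B$ be the centered ball in $K$ of radius $t_0=\sqrt{k/q}/4$. For $x,u\in\mathcal B$ and some constant $c_2$,
\[
\pi(x)\le e^{c_2k}\{\pi(x+u)\pi(x-u)\}^{1/2}.
\]
Integration over $u\in\mathcal B$ gives $\pi(x)\le e^{c_2k}/\mathrm{vol}(\mathcal B)$. Therefore $\PP(\|x\|\le\epsilon t_0\mid W,v)\le(e^{c_2}\epsilon)^k$ for $0<\epsilon<1$, which proves (b).
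\end{proof}

We next apply this to the example \eqref{eq:example}. Given a penalty $\rho$, call $P\in\mathcal P$ \emph{$\rho$-admissible} if it minimizes $\mathcal L$ for some penalties $\rho_1,\dots,\rho_p$ such that $\rho_j=\rho$ for $j>s$ and $h_j$ is $4\|y_s\|$-Lipschitz for $j<s$. Let $j^*$ maximize $|e_1^Tz_j|$ over $j>s$, and put $J=\{1,\dots,s-1\}\cup\{j^*\}$.

\begin{lemma}\label{l:example}
Assume Conditions \ref{c:design} and \ref{c:dim}, $\bC^0=\bC^*$ and $a^2\lesssim p$. Let the errors be as in Condition \ref{c:gauss} or as in the second part of Theorem \ref{t:subg}. Let $\rho$ be a nonrandom penalty, which may depend on $n$. The following hold uniformly over $\rho$-admissible $P$.
\begin{enumerate}
\item[(a)] With probability tending to one, $\|Py_j\|^2\ge\log p$ for all $j\in J$.
\item[(b)] Under Condition \ref{c:gauss}, $\|Py_s\|^2=O_p(R+ka^2/q)$, provided that $a^2\ll\sqrt{sq}$, or that $r$ is fixed, $q\to\infty$ and $a^2/\sqrt{sq}\to\gamma<1$.
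\item[(c)] For the errors in the second part of Theorem \ref{t:subg}, $\|Py_s\|^2=O_p(R)$, provided that $a^2\ll s$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:example}]
Let $h$ be the function of Lemma \ref{l:profile} that corresponds to $\rho$, and define
\[
F(P)=\sum_{j<s}\|P^\perp y_j\|^2+\sum_{j>s}\big\{\|P^\perp y_j\|^2+h(\|Py_j\|)\big\},\qquad F_*=\min_{P\in\mathcal P}F(P).
\]
If the range of $P$ contains $e_1,\dots,e_{r-1}$, then $F(P)\le\|Z\|^2$. Hence $F_*\le\|Z\|^2=O_p(p^2)$. Also $\|y_s\|^2=O_p(p)$, and we may assume that $\|y_j\|\ge M/2$ for all $j<s$.

Take penalties as in the definition of admissibility. For $j<s$ and any $P\in\mathcal P$,
\[
|h_j(\|Py_j\|)-h_j(\|y_j\|)|\le4\|y_s\|\frac{\|P^\perp y_j\|^2}{\|y_j\|}\le\epsilon_0\|P^\perp y_j\|^2,\qquad \epsilon_0=\frac{8\|y_s\|}{M}=O_p(p^{-5/2}).
\]
The term $j=s$ of $\mathcal L(P)$ lies between $\|y_s\|^2-\|Py_s\|^2$ and $\|y_s\|^2$. Comparing an admissible $P$ with a minimizer of $F$ therefore gives $(1-\epsilon_0)F(P)\le(1+\epsilon_0)F_*+\|Py_s\|^2$. Thus $F(P)=O_p(p^2)$ and
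\begin{equation}\label{eq:nearmin}
F(P)-F_*\le\|Py_s\|^2+o_p(1).
\end{equation}

(a) For $i<r$ and any $P\in\mathcal P$, we have $M\|P^\perp e_i\|\le F(P)^{1/2}+\|Z\|$. So
\begin{equation}\label{eq:pinned}
F(P)=O_p(p^2)\quad\text{implies}\quad\max_{i<r}\|P^\perp e_i\|=O_p(p^{-2}).
\end{equation}
For admissible $P$ it follows that $\|Py_j\|\ge M-O_p(p)$ for $j<s$, and that $\|Py_{j^*}\|\ge|e_1^TPz_{j^*}|\ge|e_1^Tz_{j^*}|-o_p(1)$. Since $p-s\ge p/2$, we have $|e_1^Tz_{j^*}|^2=\{2+o_p(1)\}\log p$. This proves (a).

(b) Let $L=\mathrm{span}(e_r,\dots,e_q)$ and $x=P_Ly_s$. Then $\|x\|^2=a^2+O_p(a+q)$ and $\|y_s-x\|^2=O_p(r)$. Fix $\delta>0$, with $(1+2\delta)\gamma<1$ in the second case, and put
\[
\Xi=\max_{P\in\mathcal P}\big\{(1+2\delta)\|Px\|^2-F(P)+F_*\big\}.
\]
We claim that
\begin{equation}\label{eq:Xi}
\Xi\le O_p(k\|x\|^2/q).
\end{equation}
The process $F$ is independent of $x$, and its law is invariant under rotations of $L$. So the law of $(\Xi,\|x\|)$ does not change if $x$ is replaced by $\|x\|w$, with $w$ independent and uniform on the unit sphere of $L$. We make this replacement to prove \eqref{eq:Xi}.

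Let $Y_0$ have rows $y_1^T,\dots,y_{s-1}^T$. Let $\Pi$ project onto the column space of $\EE Y_0$, which has dimension $r-1$. Then
\begin{equation}\label{eq:split}
Y_0^TY_0=Y_0^T\Pi Y_0+G,
\end{equation}
where $G\sim W_q(s-r)$ is independent of $\Pi Y_0$. Condition on $\Pi Y_0$, $\|x\|$ and $(y_j)_{j>s}$. Up to a term that is free of $P$, the function maximized in $\Xi$ depends on $(G,w)$ only through
\[
W=G+(1+2\delta)\|x\|^2ww^T .
\]
We can thus choose a maximizer $P_*$ that is a measurable function of $W$. It satisfies $F(P_*)\le F_*+(1+2\delta)\|x\|^2$, so \eqref{eq:pinned} gives $\tr(P_*P_L)=k+o_p(1)$. Since $\Xi\le(1+2\delta)\|x\|^2\|P_*w\|^2$, Lemma \ref{l:posterior}(a) proves \eqref{eq:Xi}.

For admissible $P$, the definition of $\Xi$ and \eqref{eq:nearmin} now give
\[
(1+2\delta)\|Px\|^2\le\Xi+\|Py_s\|^2+o_p(1)\le\Xi+(1+\delta)\|Px\|^2+O_p(r).
\]
Hence $\|Px\|^2=O_p(R+ka^2/q)$, and (b) follows.

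(c) Now all $z_j$, and all $y_j$ with $j\ne s$, are orthogonal to $e_q$. Let $P$ be admissible and $t=\|Pe_q\|$. Its range can be written as $V_1\oplus\mathrm{span}\{te_q+(1-t^2)^{1/2}v\}$, where $V_1\perp e_q$ and $v$ is a unit vector orthogonal to $V_1$ and $e_q$. Let $P'$ project onto $V_1\oplus\mathrm{span}(v)$. For $y\perp e_q$,
\[
\|P'y\|^2=\|Py\|^2+t^2(v^Ty)^2 .
\]
In \eqref{eq:split}, $G$ is now a $W_{q-1}(s-r)$ matrix on $e_q^\perp$. By Lemma \ref{l:profile}(a) and \eqref{eq:wishart}, with probability tending to one,
\[
F(P')\le F(P)-t^2v^TGv\le F(P)-t^2s/2 .
\]
Repeat the proof of \eqref{eq:Xi} inside $e_q^\perp$, with $L=\mathrm{span}(e_r,\dots,e_{q-1})$, $x=P_Lz_s$ and $\delta=1$. As $\|x\|^2=O_p(q)$, it yields $3\|P'x\|^2\le F(P')-F_*+O_p(k)$. Moreover, $\|Py_s\|\le\|P'x\|+ta+\|z_s-x\|$. Combining these bounds with \eqref{eq:nearmin},
\[
3\|P'x\|^2+t^2s/2\le\|Py_s\|^2+O_p(k)\le2\|P'x\|^2+4t^2a^2+O_p(R).
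\]
Since $a^2\ll s$, both $\|P'x\|^2$ and $t^2s$ are $O_p(R)$. This proves (c).
\end{proof}

The last lemma is used for the upper bounds. Let $\phi(x)=(\sqrt x-\tau)_+^2$. For subspaces $U\subset T$ of $\mathbb R^q$, define the cost of removing $U$ from $T$ by
\[
D(T,U)=\sum_{j\le s}\big\{\phi(\|P_Ty_j\|^2)-\phi(\|P_{T\ominus U}\,y_j\|^2)\big\}.
\]

\begin{lemma}\label{l:expansion}
Assume Conditions \ref{c:design}--\ref{c:gauss}, $\bC^0\in\mathcal C(a)$, $\sqrt{sq}\lesssim a^2$ and $q+\log p\ll\tau^2\ll a^2$. Put $N=(Z_{(1)}^TZ_{(1)}-sI)/\sqrt{sq}$. There are nonrandom numbers $c_n$ such that
\[
D(T,U)=c_n\ell+\|\Theta P_U\|^2+\sqrt{sq}\,\tr(P_UN)+o_p(1)\big(\|\Theta P_U\|^2+\ell a^2\big),\qquad\ell=\dim U,
\]
uniformly over all $U\subset T$ with $\|\Theta P_T^\perp\|_\op\le a/4$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:expansion}]
Since $\max_j\|z_j\|^2=O_p(q+\log p)$, we may assume that $\max_j\|z_j\|\le\tau\le a/4$. For $j\le s$ write
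\begin{gather*}
\sigma_j=\|\theta_j\|,\qquad t_j=\|P_Ty_j\|,\qquad\eta_j=\theta_j^Tz_j/\sigma_j,\\
\alpha_j=\|P_T^\perp\theta_j\|^2,\qquad A_j=\|P_U\theta_j\|^2,\qquad B_j=\|P_Uz_j\|^2 .
\end{gather*}
Then $|t_j-\sigma_j|\le\|z_j\|+\sqrt{\alpha_j}\le\sigma_j/2$. For $t>\tau$ and $0\le u\le t^2$, integrating $\phi'(x)=(1-\tau/\sqrt x)_+$ gives
\begin{equation}\label{eq:phi}
0\le(1-\tau/t)u-\{\phi(t^2)-\phi(t^2-u)\}\le\frac\tau t\big(t-\sqrt{t^2-u}\big)^2\le\frac{\tau u^2}{t^3}.
\end{equation}
Also $t_j^2=\sigma_j^2+2\sigma_j\eta_j+O(\|z_j\|^2+\alpha_j)$, so
\begin{equation}\label{eq:taylor}
\frac a{t_j}=\omega_j+O\Big(\frac{\|z_j\|^2+\alpha_j}{a^2}\Big),\qquad\omega_j=\frac a{\sigma_j}-\frac{a\eta_j}{\sigma_j^2}1\{|\eta_j|\le a\}.
\end{equation}
Apply \eqref{eq:phi} with $t=t_j$ and $u=A_j+2\theta_j^TP_Uz_j+B_j$. Here $u^2\le8\sigma_j^2A_j+8\|z_j\|^2B_j$, and
\[
2\Big|\frac a{t_j}-\frac a{\sigma_j}\Big|\,|\theta_j^TP_Uz_j|\le A_j+\frac{8(\|z_j\|^2+\alpha_j)}{a^2}B_j .
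\]
With \eqref{eq:taylor}, it follows that the $j$-th term of $D(T,U)$ equals
\begin{equation}\label{eq:row}
A_j+B_j+2\Big(1-\frac\tau{\sigma_j}\Big)\theta_j^TP_Uz_j-\frac\tau a\,\omega_jB_j+\frac\tau a\,O\Big(A_j+\frac{\|z_j\|^2+\alpha_j}{a^2}B_j\Big).
\end{equation}
The first two terms sum to $\|\Theta P_U\|^2+s\ell+\sqrt{sq}\,\tr(P_UN)$. We treat the other three in turn.

Let $\Pi$ project onto the column space of $\Theta_{(1)}$, and let $\Delta=\mathrm{diag}(1-\tau/\sigma_j)$. The matrix $\Pi\Delta$ is nonrandom, with rank at most $r$ and norm at most one. So the sum of the third terms is bounded in absolute value by
\[
2\|\Theta P_U\|\sqrt\ell\,\|\Pi\Delta Z_{(1)}\|_\op=O_p(\sqrt{\ell q})\,\|\Theta P_U\| .
\]
This is within the stated error because $q\ll a^2$.

The matrices $\omega_jz_jz_j^T$ are independent, and $0\le\omega_j\le2$. Their means are $(a/\sigma_j)I$, because the random part of $\omega_j$ is odd in $z_j$. Bernstein's inequality on a $1/4$-net of the sphere shows that their sum is within $O_p(\sqrt{sq})$ of its mean in operator norm. The fourth terms therefore sum to a nonrandom multiple of $\ell$, plus $o_p(1)\ell a^2$.

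For the remainder, $\|z_j\|^2B_j\le2qB_j+(\|z_j\|^2-2q)_+\|z_j\|^2\le2qB_j+(\|z_j\|^2-q)^2$. Hence $\sum_j\|z_j\|^2B_j\le\ell\,O_p(sq)$. Next, $0\le\alpha_j\le a^2$ and $\sum_j\alpha_j\le ra^2$. If $Z_I$ is the submatrix formed by the rows in $I\subset\{1,\dots,s\}$, a union bound gives
\[
\sum_j\alpha_jB_j\le a^2\ell\max_{|I|=r}\|Z_I\|_\op^2=a^2\ell\,O_p\{q+r\log(es/r)\}=a^2\ell\,O_p(\sqrt{sq}).
\]
Both sums are at most $\ell\,O_p(a^4)$. Since $\tau/a\to0$, the remainder in \eqref{eq:row} is also within the stated error.
\end{proof}

\section{Proof of Main Results}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We first check that, for any nonrandom penalty $\rho$,
\begin{equation}\label{eq:small}
\|Py_s\|^2=o_p(\log p)\quad\text{uniformly over $\rho$-admissible $P$.}
\end{equation}
By passing to subsequences, it suffices to consider two cases. If $\sqrt{sq}\le\log p$, then $a^2+q\ll\log p$, so that $\|y_s\|^2=o_p(\log p)$. If $\sqrt{sq}>\log p$, then $a^2\ll\sqrt{sq}$ and $ka^2/q\ll\log p$, and Lemma \ref{l:example}(b) applies.

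By \eqref{eq:small} and Lemma \ref{l:example}(a), with probability tending to one,
\begin{equation}\label{eq:order}
\|Py_j\|>\|Py_s\|\quad\text{for all }j\in J
\end{equation}
holds for every $\rho_\infty$-admissible $P$. For a two-stage estimator, it also holds for every $P$ that is admissible for the pilot penalty. On this event, suppose that $\supp(\widehat\bC)=\{1,\dots,s\}$, and let $P$ be a projection of $\widehat\bC$. Note that $\widehat\bC$ remains a minimizer if $\rho_j$ is replaced by $\rho_\infty$ for all $j>s$.

Let $\widehat\bC$ be a one-stage estimator. Since row $s$ is selected, Lemma \ref{l:profile}(c) shows that $h_1=\dots=h_s$ is $4\|y_s\|$-Lipschitz. Thus $P$ is $\rho_\infty$-admissible. By \eqref{eq:order} and Lemma \ref{l:profile}(b), applied to the original problem, row $j^*$ is selected. This is a contradiction.

Let $\widehat\bC$ be a two-stage estimator. Its pilot satisfies $\|\widetilde\bC_j\|\ge\|\widetilde\bC_s\|$ for all $j\in J$. This is trivial if $\widetilde\bC_s=0$. Otherwise a projection of the pilot is admissible for the pilot penalty by Lemma \ref{l:profile}(c), and \eqref{eq:order} and Lemma \ref{l:profile}(b) apply. As $g$ is nonincreasing and row $s$ is selected in the second stage,
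\[
\tau_j\le\tau_s<\|Py_s\|\le\|y_s\|\quad\text{for all }j\in J .
\]
By Lemma \ref{l:profile}(d), $P$ is $\rho_\infty$-admissible. Now \eqref{eq:order} gives $\|Py_{j^*}\|>\tau_{j^*}$. So row $j^*$ is selected, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
It suffices to consider an arbitrary sequence $\bC^0\in\mathcal C(a)$.

\emph{Part 1.} Let $\tau=\sqrt n\lambda/2$, and let $P$ be a projection of the estimator, with range $V$. With probability tending to one, $\max_j\|z_j\|\le\tau\le a/4$. By Lemma \ref{l:profile}(d), no row $j>s$ is then selected, and $P$ maximizes $\sum_{j\le s}\phi(\|Py_j\|^2)$ over $\mathcal P$. Hence, for every $T\supset V$,
\begin{equation}\label{eq:swap}
D(T,T\ominus V)\le D(T,K)\quad\text{whenever }K\subset T\text{ and }\dim K=\dim T-R .
\end{equation}
Let $U\subset V^\perp$ be spanned by the right singular vectors of $\Theta P^\perp$ whose singular values exceed $a/4$. Put $\ell=\dim U$ and $T=V\oplus U$. Then
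\[
\|\Theta P_T^\perp\|_\op\le a/4,\qquad\|\Theta P_U\|^2\ge\ell a^2/16 .
\]
Since $\dim(T\cap\ker\Theta)\ge R+\ell-r\ge\ell$, we can take $K\subset T\cap\ker\Theta$ in \eqref{eq:swap}. Lemma \ref{l:expansion} and \eqref{eq:wishart} yield
\[
\{1-o_p(1)\}\|\Theta P_U\|^2\le2\ell\sqrt{sq}\,\|N\|_\op+o_p(1)\ell a^2=o_p(1)\ell a^2 .
\]
So $\ell=0$ with probability tending to one. In that case $\|Py_j\|\ge a-a/4-\|z_j\|>\tau$ for all $j\le s$, and all relevant rows are selected.

\emph{Part 2.} Let $H$ be a nonrandom $p\times r$ matrix with orthonormal columns, zero outside its first $s$ rows, whose column space contains that of $\Theta$. Put $A=H^T(\Theta+Z)$ and $m=p-r$. The matrix $G=Z^T(I-HH^T)Z\sim W_q(m)$ is independent of $A$. The rescaled pilot has rows $Py_j$, where $P$ projects onto the leading $R$ eigenvectors of $A^TA+G$. This projection is almost surely unique.

Write $y_j=\bar y_j+\bar z_j$, where $\bar y_j^T$ and $\bar z_j^T$ are the rows of $HA$ and $(I-HH^T)Z$. For $j>s$ we have $\bar y_j=0$. For $j\le s$, the vector $\bar y_j$ lies in the row space of $A$, and
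\[
\|\bar y_j\|\ge a-\|H^TZ\|_\op=a\{1-o_p(1)\},
\]
because $a^2\gg q$.

An independent uniform rotation of the $m$-dimensional range of $I-HH^T$ leaves $A$, $G$, $P$ and the law of $Z$ unchanged. After this rotation, $\|P\bar z_j\|^2$ is at most $\|G\|_\op$ times the squared norm of the projection of a uniform unit vector of $\mathbb R^m$ onto an independent subspace of dimension $R$. The last factor is $O\{(R+\log p)/m\}$ with probability at least $1-p^{-2}$. Hence
\begin{equation}\label{eq:noise}
\max_{j\le p}\|P\bar z_j\|^2=O_p(\log p).
\end{equation}

We next show that
\begin{equation}\label{eq:visible}
\|v\|\le O_p\big(\sqrt{q/k}\big)\,\|Pv\|\quad\text{uniformly over $v$ in the row space of $A$.}
\end{equation}
By independence, it suffices to prove this for every nonrandom sequence of matrices $A$. Write $A^TA=\sum_{i\le r}\kappa_iv_iv_i^T$ with orthonormal $v_i$. Since $r$ is bounded, we may pass to a subsequence on which $r$ is constant and each $\kappa_i/\sqrt{mq}$ either is bounded or tends to infinity. Call $i$ weak or strong accordingly.

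By Weyl's inequality, $\mu_{R+1}(A^TA+G-mI)\le\|G-mI\|_\op$. Therefore $\|AP^\perp\|_\op^2\le2\|G-mI\|_\op$, and $\|P^\perp v_i\|=o_p(1)$ for strong $i$.

Let $i$ be weak, let $L_i=\{v_l:l\ne i\}^\perp$, and let $K_i$ be the intersection of $L_i$ with the range of $P$. Then $\dim K_i\ge k$, and $\dim L_i=q-r+1\ge\max(q/2,k+2)$. By the rotation invariance of $G$, the law of $\|P_{K_i}v_i\|$ does not change if $v_i$ is made uniform on the unit sphere of $L_i$. Since $K_i$ is a function of $G+\kappa_iv_iv_i^T$, Lemma \ref{l:posterior}(b) gives $\|P_{K_i}v_i\|^{-2}=O_p(q/k)$. For $v$ in the span of $v_1,\dots,v_r$,
\[
\|Pv\|\ge\|P_{K_i}v\|=|v_i^Tv|\,\|P_{K_i}v_i\| .
\]
So the weak component $v'$ of $v$ satisfies $\|v'\|\le O_p(\sqrt{q/k})\|Pv\|$. With probability tending to one, the strong component $v''$ satisfies $\|v''\|\le2\|Pv''\|\le2\|Pv\|+2\|v'\|$. This proves \eqref{eq:visible}.

By \eqref{eq:noise}, \eqref{eq:visible} and the choice of $t$, with probability tending to one, $\|Py_j\|>t$ holds exactly for $j\le s$. The second stage then returns the best rank $R$ approximation of $\Theta_{(1)}+Z_{(1)}$, padded with zeros. The leading left singular vector of this matrix almost surely has no zero entry, because the matrix has a density. Hence the selected rows are exactly $1,\dots,s$.

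The last assertion follows by using Part 1 when $\sqrt{sq}\le q\log(p)/k$, and Part 2 otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
\emph{Part 1.} Let $\tau$, $P$ and $V$ be as in Part 1 of the preceding proof. As there, no row $j>s$ is selected and \eqref{eq:swap} holds. Let $V_0$ be a nonrandom $r$-dimensional space that contains the rows of $\Theta$, and put $\Gamma=\Theta^T\Theta/\sqrt{sq}$. With $N$ as in Lemma \ref{l:expansion}, let $P_1$, with range $V_1$, maximize
\[
\Phi(P')=\tr(P'N)-\tr(P'^\perp\Gamma)=\tr\{P'(N+\Gamma)\}-\tr(\Gamma)
\]
over $P'\in\mathcal P$. Use \eqref{eq:swap} and Lemma \ref{l:expansion} with $T=V+V_0+V_1$ and $K=T\ominus V_1$. This gives
\[
\Phi(P)\ge\Phi(P_1)-o_p(1)\{1+\tr(P^\perp\Gamma)+\tr(P_1^\perp\Gamma)\}.
\]
Comparison with a projection whose range contains $V_0$ shows that $\Phi(P_1)\ge-R\|N\|_\op$. So $\tr(P_1^\perp\Gamma)=O_p(1)$, and the last display then implies $\tr(P^\perp\Gamma)=O_p(1)$. Thus $\Phi(P)\ge\Phi(P_1)-o_p(1)$, and Lemma \ref{l:bbp} gives
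\[
\tr\{P(N+\Gamma)\}\ge2R+\tr f(\Gamma)-o_p(1).
\]
For $j\le s$ let $\vartheta_j=\theta_j/(sq)^{1/4}$. The matrix $\Gamma-\vartheta_j\vartheta_j^T$ is positive semidefinite with range in $V_0$. By Lemma \ref{l:bbp} again, uniformly in $j$,
\[
\tr\{P(N+\Gamma)\}\le\|P\vartheta_j\|^2+2R+\tr f(\Gamma-\vartheta_j\vartheta_j^T)+o_p(1).
\]
We now use Rotfel'd's trace inequality in the form
\[
\tr f(\Gamma)\ge\tr f(\Gamma-\vartheta_j\vartheta_j^T)+f(\|\vartheta_j\|^2).
\]
To verify it, note that $\tr f(\Gamma)=\tr f(\Theta\Theta^T/\sqrt{sq})$. Deleting the off-diagonal entries in row and column $j$ of the latter matrix amounts to averaging it with an orthogonal conjugate. This cannot increase the convex function $\tr f$, and it produces the right side.

The last three displays give $\min_{j\le s}\|P\vartheta_j\|^2\ge f(\gamma)-o_p(1)$, and $f(\gamma)>0$. Since $\tau+\max_j\|z_j\|=o_p\{(sq)^{1/4}\}$, all relevant rows are selected with probability tending to one.

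\emph{Part 2.} By Lemma \ref{l:example}(b), $\|Py_s\|^2=O_p(\sqrt{s/q})$ uniformly over $\rho$-admissible $P$, for any nonrandom $\rho$. If the rank-constrained group Lasso selects row $s$, then its projection is admissible for its own penalty, and $\|Py_s\|^2>n\lambda^2/4$. This event has probability tending to zero when $n\lambda^2\gg\sqrt{s/q}$. If $\sqrt{sq}\ll q\log p$, then \eqref{eq:small} holds, and the rest of the proof of Theorem \ref{t:lower} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:subg}]
\emph{Part 1.} Conditions \ref{c:design} and \ref{c:subg} imply that $\EE\exp\{\tr(B^TZ)\}\le\exp(c_0\|B\|^2)$ for every $p\times q$ matrix $B$. The usual net argument gives $\max_j\|z_j\|^2=O_p(q+\log p)$ and $\|Z_{(1)}\|_\op^2=O_p(s)$.

Define $U$, $T$, $K$ and $\ell$ as in Part 1 of the proof of Theorem \ref{t:upper}. Inequality \eqref{eq:swap} remains valid, and $\|P_Ty_j\|\ge a/2\gg\tau$ for $j\le s$. By \eqref{eq:phi},
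\[
D(T,U)\ge\{1-o(1)\}\|(\Theta_{(1)}+Z_{(1)})P_U\|^2,\qquad D(T,K)\le\|Z_{(1)}P_K\|^2 .
\]
Hence $\sqrt\ell\,a/4\le\|\Theta P_U\|\le3\sqrt\ell\,\|Z_{(1)}\|_\op$. Since $a^2\gg s$, this forces $\ell=0$ with probability tending to one, and we conclude as before.

\emph{Part 2.} Pass to subsequences. If $s\le\log p$, then $a^2+q\ll\log p$ and $\|y_s\|^2=o_p(\log p)$. If $s>\log p$, then $a^2\ll s$ and Lemma \ref{l:example}(c) applies. In both cases \eqref{eq:small} holds, and the rest of the proof of Theorem \ref{t:lower} gives \eqref{eq:fail}.
\end{proof}

\end{document}
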